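# Sharp Minimax Testing for Generalized Thurstone Models: Cycle Rank and Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far pairwise comparison probabilities must lie from every generalized Thurstone model $\mathcal T_F$ before the discrepancy can be detected. Suppose $F$ is analytic and each observed pair is compared at least twice. Let $N$ be the number of comparisons, $r$ the cycle rank of the observation graph, and $R$ the largest effective resistance of an edge. If $R\log N$ is below a constant, the squared critical threshold is $\Theta(\sqrt r)$, with each pair weighted by its number of comparisons, and a polynomial-time test attains it. For $n$ agents, this covers every graph with $C\log n$ comparisons per pair, and Erdős–Rényi graphs of degree $C\log n$ with two comparisons per pair. Matching bounds were previously known for complete graphs. For the Bradley–Terry–Luce and Thurstone models, we also obtain the exact limiting minimax risk and an explicit rejection threshold. Finally, the condition on $R$ cannot be relaxed by more than a constant factor: on some graphs with $c\log n$ comparisons per pair, the squared threshold is at least of order $r$.

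## 1 Introduction

Rating systems for games, consumer products, and language models commonly assume that agent $i$ is preferred to agent $j$ with probability $F(w_i-w_j)$. This is the generalized Thurstone model (GTM) $\mathcal T_F$. The Gaussian distribution function gives Thurstone's model [1], and the logistic function gives the Bradley–Terry–Luce (BTL) model [2]. Makur and Singh [3] formulated the minimax problem of testing

$$H_0:\ \text{the data follow a }\mathcal T_F\text{ model},\qquad H_1:\ \text{the data follow a model far from }\mathcal T_F .$$

Their upper and lower bounds agree on complete graphs, but differ by powers of $n$ on the sparse graphs they study. This leaves the question: *Which properties of the observation graph determine the difficulty of testing, and which test is optimal?*

Counting degrees of freedom suggests an answer. A GTM imposes one constraint per independent cycle, and a chi-squared test of $r$ constraints detects a squared signal of order $\sqrt r$. However, the constraints are nonlinear, and there are $n-1$ nuisance parameters. Estimating them contributes a squared error of order $n$, which exceeds $\sqrt r$ by an unbounded factor on sparse graphs. We show that this error can be removed when effective resistances are at most $c/\log N$, and that in general it cannot be removed beyond this point.

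### 1.1 Main Contributions

1. We construct a test that detects squared separation $C\sqrt r$ whenever $R\log N\le c_0$ (Theorem 3.1). Degrees and comparison counts may be unequal.
2. We prove a matching lower bound for every graph (Theorem 3.2).
3. We compute the limiting minimax risk for the BTL and Thurstone models with equal comparison counts (Theorem 3.4). To our knowledge, this is new even for complete graphs.
4. We show that the rate $\sqrt r$ fails by a polynomial factor if $c_0$ is replaced by a large constant (Theorem 3.5).

**Table 1.** Order of the squared threshold $\rho_{\mathsf c}^2$ when every observed pair is compared $k$ times in each order. The normalization of [3] is $\varepsilon_{\mathsf c}^2=\rho_{\mathsf c}^2/(n^2k)$. Section 2.3 compares the two formulations.

| Graph | Lower bound [3] | Upper bound [3] | This work | Valid for |
|---|---|---|---|---|
| Complete | $n$ | $n$ | $n$ | $k\ge2$ |
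| Erdős–Rényi, degree $d\ge C\log n$ | – | $n$ | $\sqrt{nd}$ | $k\ge2$ |
| Regular, constant degree | $1$ | $n$ | $\sqrt n$ | $k\ge C\log n$ |
| Single cycle | $1$ | $n$ | $\sqrt n$ | $k\ge C\log n$ |
| Toroidal grid | $n^{1/4}$ | $n$ | $\sqrt n$ | $k\ge C\log n$ |

### 1.2 Related Literature

The closest works are [3] and the spectral test for BTL models in [4]. Seshadri and Ugander [5] introduced perturbations along cycles to prove lower bounds for choice models, and [3] adapted them to GTMs. Our lower bound replaces their cycle decomposition with a Gaussian vector on the whole cycle space. Two-sample tests for comparison data appear in [6].

The decomposition of comparison data into gradient and cyclic parts comes from [7]. Singh and Davidov [8] use it to test lack of fit for real-valued comparisons. Their model is linear, so a projection eliminates the utilities exactly. Yan et al. [9] study likelihood ratio tests of hypotheses within the BTL model. Effective resistance governs the estimation bounds in [10, 11].

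Higher-order bias correction with many parameters is studied in [12, 13]. We correct bias by complex randomization, an idea used for Gaussian measurement error in [14, 15]. Those methods add imaginary noise of known variance. Since the noise distribution here is unknown, we use complex multiplicative weights. Our lower bounds also draw on the mixture method [16], moment matching [17, 18], and the second-moment argument behind small subgraph conditioning [19].

## 2 Formal Model and Setup

### 2.1 Comparison Models

Let $\mathcal G=([n],\mathcal E)$ be a loopless multigraph with oriented edges. For $e=(i,j)$, let $b_e$ be the vector with $b_e^{\mathrm T}w=w_i-w_j$. We observe $k_e\ge2$ comparisons on $e$, each won by $i$ with probability $p_e$. All $N=\sum_e k_e$ outcomes are independent. The asymmetric setting of [3], where "$i$ vs. $j$" differs from "$j$ vs. $i$", corresponds to two parallel edges for each observed pair.

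**Definition 2.1 (Cycle Rank and Resistance).** Let $L=\sum_e k_eb_eb_e^{\mathrm T}$, and set

$$r=|\mathcal E|-\operatorname{rank}L,\qquad R_e=b_e^{\mathrm T}L^\dagger b_e,\qquad R=\max_eR_e .$$

For a connected graph, $r=|\mathcal E|-n+1$. We assume $r\ge1$. Note that $R_e\le1/k_e$. Also, $R\ge1/N$ because $\sum_ek_eR_e=\operatorname{rank}L$.

### 2.2 Assumptions on Comparison Models

**Assumption 2.2 (Dynamic Range and Choice Function).** For a fixed $\delta\in(0,\frac12)$, all models satisfy $p\in[\delta,1-\delta]^{\mathcal E}$. The distribution function $F$ is real analytic, with $F'>0$ and $F(-x)=1-F(x)$.

The logistic, Gaussian, and Student distribution functions qualify. Write $B=F^{-1}(1-\delta)$. Constants $c,C>0$ depend only on $F$ and $\delta$ and may change between occurrences. The standard normal distribution function is $\Phi$.

### 2.3 Minimax Formulation

Define the separation distance $D(p)$ by

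$$D(p)^2=\inf_{w\in\mathbb R^n}\sum_{e\in\mathcal E}k_e\big(p_e-F(b_e^{\mathrm T}w)\big)^2. \tag{1}$$

Let $\mathcal M_0$ contain the models with $p_e=F(b_e^{\mathrm T}w)$ for some $w\in\mathbb R^n$, and let $\mathcal M_1(\rho)$ contain those with $D(p)\ge\rho$. The minimax risk and critical threshold are

$$\mathcal R(\rho)=\inf_\phi\Big\{\sup_{\mathcal M_0}\mathbb P(\phi=1)+\sup_{\mathcal M_1(\rho)}\mathbb P(\phi=0)\Big\},\qquad \rho_{\mathsf c}=\inf\{\rho:\mathcal R(\rho)\le\tfrac12\},$$

where $\phi$ ranges over randomized tests.

The analysis in [3] imposes a box constraint $\|w\|_\infty\le b$ in both the null and the separation distance. Its alternative can therefore contain exact GTMs whose weights leave the box. We drop the box, so that only the form of the model is tested. This enlarges the null and shrinks the alternative. Theorem 3.2 uses only the null point $w=0$, so it also holds in the formulation of [3]. We claim no upper bound for the additional task of testing the box constraint.

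## 3 Main Results

### 3.1 Test Statistic

Form two disjoint halves of the data, each with $k'_e=\lfloor k_e/2\rfloor$ comparisons on every edge $e$. Index each half by the same set $\mathcal I$. Comparison $a\in\mathcal I$ has edge $e(a)$ and outcome $Y_a\in\{0,1\}$ with mean $p_a=p_{e(a)}$. Products of vectors, and scalar functions applied to vectors, act coordinatewise. Define

$$\mathcal S=\{(b_{e(a)}^{\mathrm T}w)_{a\in\mathcal I}:w\in\mathbb C^n\},\qquad (My)_e=\frac1{\sqrt{k'_e}}\sum_{a:\,e(a)=e}y_a ,$$

and let $\Pi$ be the orthogonal projection onto $\mathcal S$. It is a real matrix.

Let $\Omega_j=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[-B,B])\le j\tau\}$. Choose $\tau,\alpha\in(0,1]$ and $\beta\ge1$ such that $F$ is holomorphic near $\Omega_2$ and

$$\operatorname{Re}F'\ge\alpha,\qquad |F|,|F'|,|F''|\le\beta\qquad\text{on }\Omega_2 .$$

Put $\mathcal K=\mathcal S\cap\Omega_1^{\mathcal I}$, and fix $0<\eta\le\eta_0=\min\{\tau/20,\alpha/(200\beta)\}$. Apply the following steps independently to each half.

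1. **Randomize.** Draw independent $U_a$ uniform on $[-\frac12,\frac12]$ and angles $\varphi_a$ with density $(1+\frac23\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Set $V_a=Y_a+U_a$ and $\omega_a=3e^{\mathrm i\varphi_a}$.
2. **Fit.** Let $\Psi(x)=\Pi[\omega(V-F(x))]$. Starting at $x=0$, perform $\lceil C\log N\rceil$ updates
$$x\leftarrow\operatorname{Proj}_{\mathcal K}\Big(x+\frac{\alpha}{18\beta^2}\Psi(x)\Big),$$
and call the result $\hat x$.
3. **Compute residuals.** Set $\hat\xi=M\operatorname{Re}[\omega(V-F(\hat x))]$.

Superscripts will identify the halves. Let $\hat\theta$ be the coordinatewise projection of $\hat x^{(1)}$ onto $[-B,B]$. The test statistic is

$$T=\begin{cases}\langle\hat\xi^{(1)},\hat\xi^{(2)}\rangle,&\text{if }\|\Psi^{(2)}(\hat x^{(2)})\|\le1\text{ and }\|\hat x^{(2)}-\hat\theta\|_\infty\le3\eta,\\ +\infty,&\text{otherwise.}\end{cases} \tag{2}$$

Computing $T$ requires $O(\log N)$ Laplacian solves and convex projections.

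The weights satisfy $\mathbb E\omega_a=1$ and $\mathbb E\omega_a^j=0$ for $j\ge2$. Hence

$$\mathbb Ef(\omega_a)=f(0)+f'(0)\qquad\text{for every }f\text{ holomorphic on }\{|\lambda|<4\}. \tag{3}$$

Averaging over $\omega_a$ thus removes all nonlinear dependence on comparison $a$, which is the source of bias. Moreover, $\Psi=0$ confines the residual vector to a space of dimension $r$.

### 3.2 Upper Bound on Critical Threshold

**Theorem 3.1 (Error Probability Bounds).** There are constants $c_0,c,C>0$ with the following property. Suppose

$$R\log N\le c_0. \tag{4}$$

Take $\eta=\eta_0$, $t\ge1$, and $\gamma_t=C(\sqrt{rt}+t)$. The test that rejects when $T>\gamma_t$ has type I error probability at most $e^{-t}+e^{-c/R}$. The same bound holds for its type II error probability at every $p$ with $D(p)^2\ge C\gamma_t$. In particular, $\rho_{\mathsf c}^2=O(\sqrt r)$.

The proof is in Appendix A. It applies to arbitrary real vectors $b_e$, and hence also to GTMs with covariates or a home-advantage parameter. If (4) holds only for a subgraph that omits $N_0$ comparisons, testing on that subgraph gives $\rho_{\mathsf c}^2\le C\sqrt r+N_0$, since each omitted comparison contributes at most one to (1).

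### 3.3 Information-Theoretic Lower Bound

**Theorem 3.2 (Lower Bound for Every Graph).** For every graph and all comparison counts, $\rho_{\mathsf c}^2\ge c\sqrt r$.

The proof is in Appendix B. The two theorems together give the rate.

**Corollary 3.3 (Critical Threshold).** Under (4), $\rho_{\mathsf c}^2=\Theta(\sqrt r)$. If $k_e=k$ for all $e$ and each pair has at most two edges, this holds whenever $\max\{k,\lambda_2(L)\}\ge C\log n$.

Here $\lambda_2(L)$ is the second smallest eigenvalue of $L$. The last assertion follows from $R\le\min\{1/k,2/\lambda_2(L)\}$ and $\log N\le2\log n+\log(1/R)$. An Erdős–Rényi graph of expected degree $d\ge C\log n$ has $\lambda_2(L)\ge kd/2$ with high probability, by the matrix Chernoff bound [20]. This gives Table 1.

### 3.4 Exact Minimax Risk

Consider the condition

$$4F(x)(1-F(x))\le F'(x)/F'(0)\le1\qquad(x\in\mathbb R). \tag{5}$$

It holds for the BTL model, with equality on the left. It also holds for Thurstone's model, because comparing a square with its inscribed disc gives $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$.

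When $k_e=k$ for all $e$, regard the data as $k$ rounds, each containing one comparison per edge. Compute $T$ a total of $q$ times, using an independent uniform permutation of the rounds and fresh randomization each time. Let $\bar T$ be the average of these values, multiplied by $k/\lfloor k/2\rfloor$.

**Theorem 3.4 (Exact Minimax Risk).** Assume (5). Consider a sequence of designs with $k_e=k\ge2$, $r\to\infty$, and $R\log N\to0$, where $k$ may vary along the sequence. Put

$$\nu=\sqrt{\frac{kr}{8(k-1)}}.$$

Then, for every $s>0$,

$$\mathcal R\big(\sqrt{s\nu}\big)\longrightarrow2\Phi(-s/2),\qquad\text{and consequently}\qquad \rho_{\mathsf c}^2\sim2\Phi^{-1}(3/4)\,\nu .$$

Moreover, fix $0<t<s$, and let $\eta\to0$ and $q\to\infty$ sufficiently slowly. The test $\bar T>t\nu$ has worst-case type I error probability at most $\Phi(-t)+o(1)$. Its worst-case type II error probability on $\mathcal M_1(\sqrt{s\nu})$ is at most $\Phi(t-s)+o(1)$.

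The proof is in Appendix C. The rejection threshold needs neither simulation nor knowledge of the utilities. For the complete graph in Table 1, the theorem gives $\varepsilon_{\mathsf c}^2\sim\Phi^{-1}(3/4)/\big(n\sqrt{2k(k-1)}\big)$.

### 3.5 Sharpness of the Resistance Condition

With $k$ comparisons per edge, fitting a spanning forest shows that $D(p)^2\le kr$ for every $p$. On the following graphs, even a constant fraction of this separation is undetectable.

**Theorem 3.5 (Failure Beyond the Resistance Condition).** For every $F$ satisfying Assumption 2.2, there are infinitely many $n$ and connected simple graphs on $n$ vertices with $r\ge n^{1/12}$ such that

$$\rho_{\mathsf c}^2\ge ckr\qquad\text{whenever }k_e=k\text{ for all }e\text{ and }2\le k\le c\log n .$$

The proof is in Appendix D. At $k=\lfloor c\log n\rfloor$, these designs satisfy $R\log N\le C$. Hence Corollary 3.3 becomes false if $c_0$ is replaced by a large constant.

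## 4 Conclusion

When effective resistances are at most $c_0/\log N$, the cycle rank determines the difficulty of testing a GTM. For the two classical models with equal counts, $r$ and $k$ determine the entire limiting risk curve. Theorem 3.5 shows that cycle rank alone does not suffice outside this range. A graph-by-graph description of the threshold there remains open, as does the case of finitely smooth $F$.

## A Proof of Theorem 3.1

### A.1 Additional Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We use three standard facts, in which $Z$ is a standard Gaussian vector.

- **Gaussian concentration** [21]. If $f$ is $1$-Lipschitz, then $\mathbb Ee^{s(f(Z)-\mathbb Ef(Z))}\le e^{s^2/2}$, and the Poincaré inequality $\operatorname{var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ holds. The probabilities of two sets at distance $s$ have product at most $e^{-s^2/4}$.
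- **Matrix Bernstein inequality** [20]. Let $X_a$ be independent centered $m\times m$ matrices with $\|X_a\|\le s$, and suppose $\sum\mathbb EX_aX_a^*$ and $\sum\mathbb EX_a^*X_a$ have norm at most $s'$. Then $\mathbb P(\|\sum X_a\|\ge t)\le2m\exp(-t^2/(2s'+2st/3))$.
- **Dual Sudakov inequality** [22]. For any norm $\|\cdot\|_*$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|Z\|_*)^2/\epsilon^2)$ balls of $\|\cdot\|_*$-radius $\epsilon$.

We first analyze one half of the data. Put $\sigma^2=3R$. Since $k'_e\ge k_e/3$,

$$\Pi_{aa}\le\sigma^2,\qquad\text{and hence}\qquad\|v\|_\infty\le\sigma\|v\|\quad(v\in\mathcal S). \tag{6}$$

A *center* is a deterministic vector $\theta\in[-B,B]^{\mathcal I}$ for which $\theta_a$ depends only on $e(a)$. It need not lie in $\mathcal S$. Given a center, define

$$\Lambda=\operatorname{diag}(F'(\theta)),\qquad H=\Pi\Lambda\Pi,\qquad\Delta(\omega)=\|\Pi\operatorname{diag}(\omega-1)\Lambda\Pi\|,$$

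and $\mathcal B_j=\{x\in\mathcal S:\|x-\theta\|_\infty\le j\eta\}$. On $\mathcal S$, the matrix $H$ has an inverse of norm at most $1/\alpha$. Also, $\mathcal B_{10}\subseteq\mathcal K$.

An *input* is a pair $z=(\omega,u)$ of complex vectors with $|\omega_a|\le4$ and $|u_a|\le8$. Set $\Psi_z(x)=\Pi[u-\omega F(x)]$, and define

$$\mathcal A_j=\{z:\Delta(\omega)\le\eta,\ \Psi_z\text{ has a zero in }\mathcal B_j\},$$
$$\mathcal D=\{z:\Delta(\omega)\le2\eta,\ \Psi_z\text{ has a zero in }\mathcal B_{10}\}.$$

For $J\subseteq\mathcal I$, let $\mathbb P_J$ be the law of $z$ when $\omega$ is drawn as in Section 3.1, $u_a=\omega_aV_a$ for $a\in J$, and $u_a=\omega_ap_a$ otherwise. Thus $\mathbb P_{\mathcal I}$ describes the actual data, and $\mathbb P_\emptyset$ describes noiseless data.

Both $V_a$ and $\varphi_a$ have densities bounded below on their supporting intervals, so their quantile functions are Lipschitz. Therefore every $\mathbb P_J$ is the image of a standard Gaussian measure under a $C$-Lipschitz map.

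The matrix defining $\Delta$ is a sum of independent centered rank-one matrices. By (6), the Bernstein inequality applies with $s=4\beta\sigma^2$ and $s'=8\beta^2\sigma^2$. Hence

$$\mathbb P(\Delta>\eta)\le2Ne^{-c_\eta/R}. \tag{7}$$

Constants with subscript $\eta$ may depend on $\eta$, but unsubscripted $c,C$ do not. Let $\kappa=e^{-c'_\eta/R}$, where $c'_\eta$ is one third of the smallest exponent constant $c_\eta$ in (7) and in the proofs of Lemmas A.2 and A.4. We then choose $c_0=c_0(\eta)$ so small that, under (4), the quantities $\sigma$, $1/N$, and $N^2\kappa$ are smaller than any constants needed below. In particular, $\kappa\le\sigma$ and $\mathbb P(\Delta>\eta)\le\kappa/4$.

### A.2 Stability and Concentration

**Lemma A.1 (Local Stability).** Suppose $\Delta(\omega)\le2\eta$.

(a) For $x,x'\in\mathcal B_{10}$,
$$\big\|\Pi[\omega(F(x)-F(x'))]-H(x-x')\big\|\le\tfrac\alpha4\|x-x'\|. \tag{8}$$

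(b) If $x\in\mathcal B_j$, $j\le9$, and $\|\Psi_z(x)\|\le\alpha\eta/(2\sigma)$, then $\Psi_z$ has a zero in $\mathcal B_{j+1}$.

(c) For $z\in\mathcal D$, the zero $x(z)\in\mathcal B_{10}$ is unique. The maps $x(z)$ and $y(z)=u-\omega F(x(z))\in\mathcal S^\perp$ are $C$-Lipschitz on $\mathcal D$. They are defined and holomorphic near every interior input with $\Delta<2\eta$ and $x(z)\in\mathcal B_9$.

*Proof.* The divided differences of $F$ between $x_a$ and $x'_a$ are within $10\beta\eta$ of $F'(\theta_a)$. The left side of (8) is therefore at most $(2\eta+40\beta\eta)\|x-x'\|$. This proves (a).

By (a), the map $v\mapsto v+H^{-1}\Psi_z(v)$ is $\frac14$-Lipschitz on $\mathcal B_{10}$. In (b), the ball in $\mathcal S$ of radius $2\|\Psi_z(x)\|/\alpha$ about $x$ lies in $\mathcal B_{j+1}$ by (6). The map sends this ball into itself, so it has a fixed point there.

Part (a) also gives $\|x-x'\|\le(2/\alpha)\|\Psi_z(x)-\Psi_z(x')\|$. Together with

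$$\|\Psi_z(x)-\Psi_{z'}(x)\|\le2\beta\|z-z'\|, \tag{9}$$

this proves uniqueness and the Lipschitz bounds. The derivative of $\Psi_z$ on $\mathcal S$ is invertible by (8), so the holomorphic implicit function theorem gives the last claim. ∎

Set $x(z)=y(z)=0$ outside $\mathcal D$. All coordinates of these maps are bounded by $C$.

**Lemma A.2 (Concentration).** If $j\le9$ and $\mathbb P_J(\mathcal A_j)\ge\kappa$, then with $\mathbb P_J$-probability at least $1-\kappa$, we have $z\in\mathcal A_{j+1}$ and $\|x(z)-\mathbb E_Jx\|_\infty\le\eta/2$.

*Proof.* By Lemma A.1(b) and (9), the set $\{\Delta\le\eta\}\setminus\mathcal A_{j+1}$ is at distance at least $c\eta/\sigma$ from $\mathcal A_j$. Gaussian concentration and (7) give

$$\mathbb P_J(\mathcal A_{j+1}^{\mathrm c})\le\kappa/4+e^{-c_\eta/R}/\kappa\le\kappa/2 .$$

By (6), the real and imaginary parts of each $x_a(z)$ are $C\sigma$-Lipschitz on $\mathcal D$. Extend them to bounded functions with the same Lipschitz constant. This changes their means by at most $C\kappa\le\eta/8$. The probability that any extension deviates from its mean by more than $\eta/8$ is at most $4Ne^{-c_\eta/R}\le\kappa/2$. ∎

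### A.3 Removal of the Sampling Bias

Call a center *regular for $p$* if $\mathbb P_{J_0}(\mathcal A_4)\ge\kappa$ for some $J_0\subseteq\mathcal I$.

**Lemma A.3 (Replacing Outcomes by Their Means).** For a regular center and all $J,J'\subseteq\mathcal I$,

$$\mathbb P_J(\mathcal A_6)\ge1-\kappa,\qquad\|\mathbb E_Jx-\mathbb E_{J'}x\|_\infty+\|\mathbb E_Jy-\mathbb E_{J'}y\|_\infty\le CN\kappa .$$

*Proof.* Lemma A.2 gives $\mathbb P_{J_0}(\mathcal A_5)\ge1-\kappa$, so $\|\mathbb E_{J_0}x-\theta\|_\infty\le5\eta+C\kappa$. Connect $J_0$ to $J$ by a sequence $J_0,J_1,\dots$ of at most $N$ single-index changes. We show inductively that each $J_i$ gives $\mathcal A_6$ probability at least $1-\kappa$, and that each change moves every coordinate of the two means by at most $C\kappa$.

Suppose $J_i$ and $J_{i+1}$ differ at $a$. The remaining coordinates $z_{-a}$ have the same law under both measures. With probability at least $1-\kappa$, they admit a completion in $\mathcal A_6$. Fix such a value of $z_{-a}$.

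By (6), every completion has $\Delta\le\eta+8\beta\sigma^2<2\eta$. Any two completions are within a constant distance of each other. Hence (9) and Lemma A.1(b) give a zero in $\mathcal B_7$ for every completion. By Lemma A.1(c), each coordinate $f(\omega_a,u_a)$ of $x$ or $y$ is holomorphic on the whole bidisc $\{|\omega_a|<4,\ |u_a|<8\}$. For fixed $v\in[-\frac12,\frac32]$, identity (3) yields

$$\mathbb Ef(\omega_a,\omega_av)=f(0,0)+\partial_1f(0,0)+v\,\partial_2f(0,0).$$

This is affine in $v$, and $\mathbb EV_a=p_a$. The conditional means under $J_i$ and $J_{i+1}$ are therefore equal. The exceptional values of $z_{-a}$ contribute at most $C\kappa$ to the difference of the unconditional means.

It follows that $\|\mathbb E_{J_{i+1}}x-\theta\|_\infty\le5\eta+CN\kappa\le11\eta/2$. We have also shown that $\mathbb P_{J_{i+1}}(\mathcal A_7)\ge1-\kappa-\mathbb P(\Delta>\eta)\ge\kappa$. Lemma A.2 now gives $\mathbb P_{J_{i+1}}(\mathcal A_6)\ge1-\kappa$, which completes the induction. ∎

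### A.4 Convergence of the Iteration

**Lemma A.4 (Global Convergence).** Fix a center. With probability at least $1-\kappa$ over $\omega$, the following holds for all $V$: if $\Psi$ has a zero $x'\in\mathcal B_{10}$, then $\|\hat x-x'\|\le1/N$.

*Proof.* It suffices to prove that

$$\operatorname{Re}\langle x-x',\omega(F(x)-F(x'))\rangle\ge\tfrac\alpha2\|x-x'\|^2\qquad(x\in\mathcal K,\ x'\in\mathcal B_{10}). \tag{10}$$

Indeed, if $\Psi(x')=0$, then $\|\Psi(x)\|\le3\beta\|x-x'\|$. By (10), each update multiplies $\|x-x'\|^2$ by at most $1-\alpha^2/(36\beta^2)$. Its initial value is at most $CN$.

For $\lambda\in\Omega_2-\theta_a$, define

$$f_a(\lambda)=\int_0^1F'(\theta_a+t\lambda)\,\mathrm dt,\qquad g_a(\lambda)=(f_a(\lambda)-f_a(0))(|\lambda|^2-\eta^2)_+ .$$

Then $\operatorname{Re}f_a\ge\alpha$. The function $g_a$ is $C_1$-Lipschitz for a constant $C_1$, and vanishes when $|\lambda|\le\eta$. Moreover,

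$$\big|f_a(\lambda)|\lambda|^2-F'(\theta_a)|\lambda|^2-g_a(\lambda)\big|\le\beta|\lambda|\min\{|\lambda|^2,\eta^2\}\le\beta\eta|\lambda|^2 .$$

The vector $v=x-x'$ belongs to $\mathcal V=\{v\in\mathcal S:\theta+v\in\Omega_2^{\mathcal I}\}$. The divided difference of $F$ between $x_a$ and $x'_a$ is within $10\beta\eta$ of $f_a(v_a)$. Write $\omega_a=1+(\omega_a-1)$. On $\{\Delta\le\eta\}$, the left side of (10) is then at least

$$(\alpha-35\beta\eta)\|v\|^2-|G(v)|,\qquad G(v)=\sum_a(\omega_a-1)g_a(v_a).$$

We will show that $|G(v)|\le36\eta\|v\|^2$ on $\mathcal V$. This proves (10), since $71\beta\eta\le\alpha/2$.

If $\|v\|\le\eta/\sigma$, then $G(v)=0$ by (6). For $s=2^j\eta/\sigma$ with $j\ge1$, choose an $\ell^\infty$-net of radius $\eta^3/C_1$ inside $\{v\in\mathcal V:\|v\|\le s\}$. A standard Gaussian vector in $\mathcal S$ has expected $\ell^\infty$-norm at most $C\sigma\sqrt{\log N}$. By the dual Sudakov inequality, the net can have at most $\exp(C_\eta s^2R\log N)$ points.

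For a net point $v'$, we have $\sum_a|g_a(v'_a)|^2\le C_1^2s^2$. Hoeffding's inequality gives $\mathbb P(|G(v')|>\eta s^2)\le4e^{-c\eta^2s^2}$. By (4), the union over all net points and all $j$ has probability at most $Ce^{-c_\eta/R}\le\kappa/2$.

Finally, suppose $s/2<\|v\|\le s$, and let $v'$ be a nearest net point. At most $2s^2/\eta^2$ coordinates of $v$ or $v'$ exceed $\eta$ in modulus. Thus $|G(v)-G(v')|\le8\eta s^2$, and so $|G(v)|\le9\eta s^2\le36\eta\|v\|^2$. ∎

### A.5 Mean of the Residual

On $\mathcal D$, the vector $M\operatorname{Re}y(z)$ has norm at most $C\sqrt N$ and belongs to the $r$-dimensional space

$$\mathcal C'=\Big\{\xi\in\mathbb R^{\mathcal E}:\sum_e\sqrt{k'_e}\,\xi_eb_e=0\Big\}.$$

Use Kirszbraun's theorem, followed by projection onto a ball, to extend it to a globally $C$-Lipschitz map $\xi(z)\in\mathcal C'$ with the same norm bound. Put $\mu=\mathbb E_{\mathcal I}\xi$.

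**Lemma A.5 (Residual Mean).** For a regular center, there is a real $\bar x\in\mathcal B_6$ such that $h=p-F(\bar x)\in\mathbb R^{\mathcal I}$ satisfies

$$\|\mu-Mh\|\le C\sigma\|h\|+1,\qquad\|Mh\|^2=\|h\|^2\ge D(p)^2\min_e\frac{k'_e}{k_e}.$$

Under $H_0$, the center $\theta=F^{-1}(p)$ is regular and gives $h=0$.

*Proof.* Let $\mathbb E'$ denote expectation under $\mathbb P_\emptyset$ conditioned on $\mathcal A_6$, and set $\bar x=\mathbb E'x$. Complex conjugation preserves this conditional law and conjugates $x(z)$. Hence $\bar x$ is a real vector in $\mathcal B_6\subseteq\mathcal S$. Since $h_a$ depends only on $e(a)$, the second displayed assertion follows from (1).

Put $v=x(z)-\bar x$ and $\chi=\Pi[(\omega-1)h]$. Under $\mathbb P_\emptyset$, the equation $\Psi_z(x)=0$ reads $\Pi[\omega(F(x)-F(\bar x))]=\Pi h+\chi$. By (8),

$$Hv=\Pi h+\chi+\epsilon,\qquad\|\epsilon\|\le\tfrac\alpha4\|v\| .$$

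Subtracting the mean of this equation, and using $\mathbb E'v=0$, gives

$$\alpha\,\mathbb E'\|v\|\le2\mathbb E'\|\chi\|+\tfrac\alpha2\mathbb E'\|v\| .$$

Independence and (6) give $\mathbb E\|\chi\|^2\le8\sigma^2\|h\|^2$. Thus $\mathbb E'\|v\|\le C\sigma\|h\|$. Since $y=\omega h-\omega(F(x)-F(\bar x))$,

$$\|\mathbb E'y-h\|\le C\kappa\|h\|+3\beta\,\mathbb E'\|v\|\le C\sigma\|h\| .$$

Lemma A.3 gives $\|\mu-M\operatorname{Re}\mathbb E'y\|\le CN^{3/2}\kappa\le1$, which proves the first assertion.

Under $H_0$, the vector $\theta=F^{-1}(p)$ lies in $\mathcal S$ and is a zero of $\Psi_z$ almost surely under $\mathbb P_\emptyset$. It is therefore regular by (7), and $\bar x=\theta$. ∎

### A.6 Completion of the Proof

**Choice of center.** Under $H_0$, take $\theta=F^{-1}(p)$. By Lemma A.3, $\|\mathbb E_{\mathcal I}x-\theta\|_\infty\le\eta/2$. Lemmas A.2 and A.4 place both fitted vectors within $\eta+1/N$ of $\theta$ in $\ell^\infty$ and give $\|\Psi(\hat x)\|\le3\beta/N$, except with probability $4\kappa$. Hence $\mathbb P(T=\infty)\le4\kappa$.

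Under an alternative, there is nothing to prove if $\mathbb P(T<\infty)<2\kappa$. Otherwise, condition on the first half in (2). By independence, there is a deterministic center $\theta$ such that

$$\mathbb P\big(\|\Psi^{(2)}(\hat x^{(2)})\|\le1,\ \hat x^{(2)}\in\mathcal B_3\big)\ge2\kappa .$$

Lemma A.1(b) and (7) give $\mathbb P_{\mathcal I}(\mathcal A_4)\ge\kappa$, so this center is regular.

**Fluctuations.** The halves are identically distributed, so the regular center serves for both. Put $\tilde T=\langle\xi(z^{(1)}),\xi(z^{(2)})\rangle$. By Lemmas A.3 and A.4,

$$\big|\langle\hat\xi^{(1)},\hat\xi^{(2)}\rangle-\tilde T\big|\le C/\sqrt N\le1\qquad\text{with probability at least }1-4\kappa . \tag{11}$$

The vectors $\zeta^{(j)}=\xi(z^{(j)})-\mu$ are independent and satisfy $\mathbb Ee^{\langle v,\zeta^{(j)}\rangle}\le e^{C\|v\|^2}$. Let $Z$ be an independent standard Gaussian vector in $\mathcal C'$. For $|s|\le c$,

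$$\mathbb Ee^{s\langle\zeta^{(1)},\zeta^{(2)}\rangle}\le\mathbb Ee^{Cs^2\|\zeta^{(2)}\|^2}=\mathbb Ee^{\sqrt{2C}s\langle Z,\zeta^{(2)}\rangle}\le\mathbb Ee^{2C^2s^2\|Z\|^2}\le e^{C's^2r}.$$

Expand $\tilde T=\|\mu\|^2+\langle\mu,\zeta^{(1)}+\zeta^{(2)}\rangle+\langle\zeta^{(1)},\zeta^{(2)}\rangle$. Chernoff bounds show that, with probability at least $1-e^{-t}$,

$$\big|\tilde T-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+C(\sqrt{rt}+t).$$

By Lemma A.5, $\|\mu\|\le1$ under $H_0$, whereas $\|\mu\|\ge D(p)/2-1$ under the alternative. Together with (11), this proves the theorem. ∎

## B Proof of Theorem 3.2

Let $\mathcal C=\{\xi\in\mathbb R^{\mathcal E}:\sum_e\sqrt{k_e}\xi_eb_e=0\}$. For $S\subseteq\mathcal E$, let $P_S$ be the orthogonal projection onto the vectors in $\mathcal C$ that vanish on $S$. Its rank is at least $r-|S|$, and it annihilates $(\sqrt{k_e}\,b_e^{\mathrm T}w)_e$ for every $w$. Write $P=P_\emptyset$.

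**Counting projections.** Up to scalar multiples, the coordinates define at most $3r$ nonzero functionals on $\mathcal C$. To see this, delete the bridges, whose coordinates vanish. Then suppress vertices of degree two, whose incident coordinates are proportional. Each remaining nontrivial component is a single loop or has minimum degree at least three. Its number of edges is therefore at most three times its cycle rank. Consequently, there are at most $8^r$ distinct projections $P_S$, and at most $(3r+1)^j$ with $|S|\le j$.

**The prior.** Let $g$ be standard Gaussian in $\mathcal C$, and set

$$\vartheta_e=\lambda g_e/\sqrt{k_e},\qquad p_e=F(\vartheta_e),\qquad\psi_e=\sqrt{k_e}\,(p_e-\tfrac12), \tag{12}$$

where $\lambda=\epsilon r^{-1/4}$ and $\epsilon$ is a small constant. Condition on the event $\mathcal H$ that

$$\|g\|^2\le100r,\qquad\sum_eg_e^4\le300r,\qquad\|P_Sg\|^2\ge c_1r\ \text{ for all }|S|\le r/2 .$$

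The first two conditions each fail with probability at most $0.01$, by Markov's inequality. For $m\ge r/2$, a Chernoff bound gives $\mathbb P(\chi_m^2\le c_1r)\le e^r(c_1/2)^{r/4}$. For a small absolute $c_1$, a union bound therefore gives $\mathbb P(\mathcal H)\ge0.97$. On $\mathcal H$, we have $\|\vartheta\|_\infty\le5\epsilon\le B$.

**Bounding separation.** Given $w$, let $S=\{e:|b_e^{\mathrm T}w|>B+1\}$. Each edge of $S$ contributes at least $c$ to the sum in (1). If $|S|>r/2$, that sum is at least $cr$. Otherwise, it is at least

$$c\sum_{e\notin S}k_e(\vartheta_e-b_e^{\mathrm T}w)^2\ge c\lambda^2\|P_Sg\|^2 . \tag{13}$$

In either case, $D(p)^2\ge c\epsilon^2\sqrt r$.

**Bounding risk.** Let $\mathsf L$ be the likelihood ratio of the mixture to the null model $p\equiv\frac12$, and let $\mathbb E_0$ denote expectation under that null. With primes denoting an independent draw from the prior,

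$$\mathbb E_0\mathsf L^2=\mathbb E\Big[\prod_e\Big(1+\frac{4\psi_e\psi'_e}{k_e}\Big)^{k_e}\,\Big|\,\mathcal H,\mathcal H'\Big]\le\mathbb E\big[e^{4\langle\psi,\psi'\rangle}\mid\mathcal H,\mathcal H'\big]. \tag{14}$$

Clipping $\vartheta$ to $[-B,B]$ changes nothing on $\mathcal H$ and makes $\psi$ an odd, $\beta\lambda$-Lipschitz function of $g$. On $\mathcal H'$, we have $\|\psi'\|^2\le100\beta^2\lambda^2r$. Gaussian concentration thus bounds (14) by $\exp(800\beta^4\epsilon^4)/0.97$, which is less than $2$ for small $\epsilon$. The risk is at least $1-\frac12\sqrt{\mathbb E_0\mathsf L^2-1}>\frac12$. ∎

## C Proof of Theorem 3.4

We use the following consequence of de Jong's theorem [23]. Consider quadratic forms with zero diagonal in independent, centered, uniformly bounded variables whose variances are bounded below. If the coefficient matrices have bounded spectral norm and the variances of the forms diverge, then the standardized forms converge in distribution to $\mathcal N(0,1)$.

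### C.1 Upper Bound

Fix $\eta$ and $q$. Appendix A applies eventually along the sequence, and $\sigma\to0$. As in Section A.6, we may assume that there is a regular center. Write $k'=\lfloor k/2\rfloor$.

**Linearizing the residual.** Let $Q=I-\Lambda H^{-1}\Pi$. This is the projection onto $\mathcal S^\perp$ along $\Lambda\mathcal S$. It satisfies

$$\|Q\|\le C,\qquad\operatorname{rank}(MQ)\le r,\qquad Q\Lambda Q^{\mathrm T}=\Lambda-\Lambda H^{-1}\Pi\Lambda\preceq\Lambda . \tag{15}$$

At an interior input in $\mathcal A_6$, differentiate $y=Qy$ in a direction $(\dot\omega,\dot u)$. Since $Q\Lambda\dot x=0$,

$$\dot y-Q[\dot u-F(\theta)\dot\omega]=-Q\big[(F(x)-F(\theta))\dot\omega+\omega(F'(x)-F'(\theta))\dot x+(\omega-1)\Lambda\dot x\big].$$

The first two terms on the right have operator norm at most $C\eta$. After applying $M\operatorname{Re}$, their squared Frobenius norm is at most $C\eta^2r$. For the third term, $\dot x\in\mathcal S$ and $\|\dot x\|\le C\|\dot z\|$, while independence and (6) give

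$$\mathbb E\|MQ\operatorname{diag}(\omega-1)\Lambda\Pi\|_{\mathrm F}^2\le8\beta^2\sigma^2\|MQ\|_{\mathrm F}^2\le C\sigma^2r .$$

The map $\xi(z)-MQ\operatorname{Re}[u-\omega F(\theta)]$ is globally $C$-Lipschitz with values in $\mathcal C'$. The complement of $\mathcal A_6$ thus contributes at most $C\kappa r$ to its mean squared Jacobian norm. By the Poincaré inequality, the trace of its covariance is at most $C(\eta^2+\sigma^2+\kappa)r$, which is eventually at most $C\eta^2r$.

Now write $u-\omega F(\theta)=\omega(V-p)+\omega(p-F(\theta))$. Since $|p_a-F(\theta_a)|\le|h_a|+C\eta$,

$$\mathbb E\|MQ[(\omega-1)(p-F(\theta))]\|^2\le C(\|h\|^2+\eta^2r).$$

Lemma A.5 gives $\|h\|\le2\|\mu\|+2$. Therefore $\zeta=\xi(z)-\mu$ and $\ell=MQ[(\operatorname{Re}\omega)(V-p)]$ satisfy

$$\mathbb E\|\zeta-\ell\|^2\le C(\eta^2r+\|\mu\|^2+1).$$

Both vectors are centered with covariance at most $CI$, and the halves are independent. It follows that

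$$\mathbb E\big(\tilde T-\|\mu\|^2-\langle\ell^{(1)},\ell^{(2)}\rangle\big)^2\le C(\eta^2r+\|\mu\|^2+1). \tag{16}$$

**Averaging.** Let $X_1,\dots,X_k\in\mathbb R^{\mathcal E}$ be the centered outcome vectors of the rounds. Put $\bar Q=MQM^{\mathrm T}$. Since $Q$ fixes $\ker M$, we have $MQ=\bar QM$. Conditional on the data, the mean of $(k/k')\langle\ell^{(1)},\ell^{(2)}\rangle$ over the permutation and the randomization is

$$W=\frac1{k-1}\sum_{i\ne j}\langle\bar QX_i,\bar QX_j\rangle .$$

The $q$ repetitions are conditionally independent, and $\mathbb E\langle\ell^{(1)},\ell^{(2)}\rangle^2\le Cr$. By (11) and (16), with probability tending to one, either $\bar T=\infty$ or

$$\bar T=\frac k{k'}\|\mu\|^2+W+E,\qquad\text{where }\ \mathbb EE^2\le C\big((\eta^2+q^{-1})r+\|\mu\|^2+1\big). \tag{17}$$

Under $H_0$, the first possibility has vanishing probability.

**Bounding variance.** We have

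$$\operatorname{var}W=\frac{2k}{k-1}\|\Gamma\|_{\mathrm F}^2,\qquad\Gamma=MQ\operatorname{diag}(p(1-p))Q^{\mathrm T}M^{\mathrm T}.$$

In particular, $\operatorname{var}W\le Cr$. Replacing $p$ by $F(\theta)$ changes $\Gamma$ by at most $C(\eta\sqrt r+\|h\|)$ in Frobenius norm. By (5) and (15), the resulting matrix has rank at most $r$ and is bounded above by $M\Lambda M^{\mathrm T}/(4F'(0))\preceq I/4$. Hence

$$\sqrt{\operatorname{var}W}\le(1+C\eta)\nu+C\|h\|. \tag{18}$$

The coefficient matrix of $W$ has zero diagonal and bounded norm. By de Jong's theorem, every subsequential limit of $W/\nu$ is a centered normal law, possibly degenerate.

**Error probabilities.** Under $H_0$, we have $h=0$ and $\|\mu\|\le1$. Under any sequence in $\mathcal M_1(\sqrt{s\nu})$, Lemma A.5 gives $(k/k')\|\mu\|^2\ge(s-o(1))\nu$. If $\|\mu\|^2/\nu\to\infty$ along a subsequence, (17) shows that the power tends to one. If this ratio stays bounded, then $\|h\|+\|\mu\|=o(\nu)$.

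Thus (17) and (18) bound the limiting worst-case error probabilities by $\Phi(-t)$ and $\Phi(t-s)$, up to a term that vanishes as $\eta\to0$ and $q\to\infty$. A diagonal choice of $\eta$ and $q$ removes that term. Taking $t=s/2$ gives $\limsup\mathcal R(\sqrt{s\nu})\le2\Phi(-s/2)$.

### C.2 Lower Bound

Use the prior (12) with $\lambda=\lambda_0/F'(0)$, where $\lambda_0^2r=s\nu$. Thus $\lambda_0\asymp r^{-1/4}$. Redefine $\mathcal H$ as the event that

$$\|g\|_\infty\le r^{1/7},\qquad\big|\|P_Sg\|^2-r\big|\le r^{0.9}\ \text{ for all }|S|\le r^{2/3}.$$

The first condition holds with probability tending to one because $\sum_e\mathbb Eg_e^8\le105r$. The second fails with probability at most $2(3r+1)^{r^{2/3}}e^{-cr^{0.8}}\to0$. On $\mathcal H$, we have $\|\vartheta\|_\infty\to0$, $\|\psi\|_\infty\to0$, and $\psi_e=(1+o(1))\lambda_0g_e$ uniformly.

**Bounding separation.** Fix $\epsilon>0$, and repeat (13) with $S=\{e:|b_e^{\mathrm T}w|>\epsilon\}$. If $|S|>r^{2/3}$, the sum in (1) eventually exceeds $s\nu$. Otherwise, it is at least $\lambda^2\|P_Sg\|^2\min_{|x|\le\epsilon}F'(x)^2$. Letting $\epsilon\to0$ gives $D(p)^2\ge(s-o(1))\nu$ uniformly on $\mathcal H$.

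**Second moment.** Expanding the logarithm, the product in (14) is at most $\exp(4\langle\psi,\psi'\rangle-A)$, where

$$A=(1-o(1))\frac{8\lambda_0^4}k\sum_eg_e^2g_e'^2\ge0 .$$

Before conditioning, the sum has mean $\sum_eP_{ee}^2$ and variance at most $8\sum_{e,f}P_{ef}^2=8r$. Since $P_{ee}=1-kR_e$, this mean lies in $[r(1-kR),r]$. Hence $A=8\lambda_0^4r/k+o_{\mathbb P}(1)$.

By (5), $\psi$ is an odd, $\lambda_0$-Lipschitz function of $g$. Gaussian concentration gives

$$\mathbb E\big[e^{4\langle\psi,\psi'\rangle}\mid\mathcal H,\mathcal H'\big]\le e^{8\lambda_0^4r}+o(1).$$

It also bounds the second moment of this exponential, which gives uniform integrability. Since $8\lambda_0^4r(1-1/k)=s^2$, we conclude that

$$\limsup\mathbb E_0\mathsf L^2\le e^{s^2}. \tag{19}$$

**Limit of the likelihood ratio.** Let $X_i^0$ be the outcome vector of round $i$ minus $\frac12$, and put

$$W_0=\frac1{k-1}\sum_{i\ne j}\langle X_i^0,PX_j^0\rangle .$$

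By de Jong's theorem, $W_0/\nu\Rightarrow\mathcal N(0,1)$ under the null. For $p$ in the support of the prior, $W_0$ is the sum of three terms:

- the constant $\|P\psi\|^2=(s+o(1))\nu$;
- a centered linear form with variance $O(\sqrt r)$;
- a centered quadratic form with variance $(1+o(1))\nu^2$.

These estimates are uniform, so $W_0/\nu\Rightarrow\mathcal N(s,1)$ under the mixture.

Let $(\mathsf L_\infty,Z)$ be a subsequential limit of $(\mathsf L,W_0/\nu)$ under the null. By (19), $\mathsf L$ is uniformly integrable, so the two normal limits imply $\mathbb E[\mathsf L_\infty\mid Z]=e^{sZ-s^2/2}$. This conditional mean has second moment $e^{s^2}$, while $\mathbb E\mathsf L_\infty^2\le e^{s^2}$ by (19). Therefore $\mathsf L_\infty=e^{sZ-s^2/2}$ almost surely.

The Bayes risk $\mathbb E_0\min\{\mathsf L,1\}$ thus converges to $2\Phi(-s/2)$. Applying the construction with $s'>s$ and letting $s'\downarrow s$ gives $\liminf\mathcal R(\sqrt{s\nu})\ge2\Phi(-s/2)$. The formula for $\rho_{\mathsf c}$ follows because $\mathcal R$ is nonincreasing. ∎

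## D Proof of Theorem 3.5

**Moment matching.** Let $E_j$ be the error of best uniform approximation to $F^{-1}$ on $[F(-B/2),F(B/2)]$ by polynomials of degree at most $j$. Bernstein's theorem [24] states that $E_j^{1/j}\to0$ only if this function extends to an entire function $f$. Such an extension would satisfy $f(F(x))=x$ on all of $\mathbb R$, by analyticity. This is impossible, since $f$ is bounded on $[0,1]$. Hence there are $A\ge1$ and infinitely many $k_0$ with $E_{k_0}\ge e^{-Ak_0}$.

Fix a large such $k_0$. Let $\ell=\lceil e^{8Ak_0}\rceil$ and $2\le k\le k_0$, so that $k\le\ell^{1/8}$. By Hahn–Banach duality, as in [17, 18], there are probability measures $\pi_+$ and $\pi_-$ on $[-B/2,B/2]$ such that

$$\int F^j\,\mathrm d\pi_+=\int F^j\,\mathrm d\pi_-\quad(j\le k_0),\qquad m:=\int x\,\mathrm d(\pi_+-\pi_-)(x)=2E_{k_0}\ge2\ell^{-1/8}.$$

Thus $\mathrm{Bin}(k,F(\vartheta))$ has the same marginal law when $\vartheta\sim\pi_+$ as when $\vartheta\sim\pi_-$. Put $j_0=\lceil\sqrt\ell/m\rceil\le\ell^{5/8}$ and $s=j_0m$, so that $\sqrt\ell\le s\le\sqrt\ell+B$.

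**The graph and the priors.** Take $r=\lfloor\ell^{1/10}\rfloor$ cyclically oriented cycles of length $2\ell$ that share one vertex and are otherwise disjoint. Then $n=r(2\ell-1)+1$. For large $\ell$, we have $r\ge n^{1/12}$ and $k_0\ge c\log n$.

Generate $p_e=F(\vartheta_e)$ independently on each cycle as follows. Draw $K$ uniformly from $\{1,\dots,\ell\}$. Draw $\vartheta_e$ independently from $\pi_+$ on the first $K$ edges and from $\pi_-$ on the next $\ell-K$ edges. Call the sum of these values $S(K)$. On each of the remaining $\ell$ edges, set

$$\vartheta_e=-S(K)/\ell\ \text{ under the null},\qquad\vartheta_e=(s-S(K))/\ell\ \text{ under the alternative}.$$

All parameters lie in $[-B,B]$ for large $\ell$. Under the null, they sum to zero around every cycle, so $p\in\mathcal M_0$.

**Bounding separation.** Under the alternative, fix $w$ and one cycle. If some edge has $|b_e^{\mathrm T}w|>B+1$, it contributes at least $ck$ to (1). Otherwise, the differences $\vartheta_e-b_e^{\mathrm T}w$ sum to $s$, and the Cauchy–Schwarz inequality gives a contribution of at least $cks^2/(2\ell)\ge ck/2$. Summing over the cycles gives $D(p)^2\ge ckr$.

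**Bounding risk.** We couple the win counts, which are sufficient statistics, on one cycle. By moment matching, there are independent identically distributed triples $(\vartheta_i^+,\vartheta_i^-,Z_i)$, $i\le\ell$, such that $\vartheta_i^\pm\sim\pi_\pm$ and $Z_i\mid\vartheta_i^\pm\sim\mathrm{Bin}(k,F(\vartheta_i^\pm))$ for each sign separately. Use these triples under both priors. Use $K$ under the null and $K+j_0$ modulo $\ell$ under the alternative. The counts on the first $\ell$ edges then agree exactly.

Except with probability $j_0/\ell$, we have $K+j_0\le\ell$. In that case, $S(K+j_0)-S(K)-s$ is a sum of $j_0$ independent, centered, bounded variables. The two parameter values on the second half of the cycle therefore differ by at most $C\sqrt{j_0}/\ell$ in expected absolute value. That half carries $k\ell$ comparisons. By Pinsker's inequality, the total variation distance for one cycle is at most

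$$\frac{j_0}\ell+C\sqrt{k\ell}\,\frac{\sqrt{j_0}}\ell\le C\ell^{-1/8}.$$

For all $r$ cycles, it is at most $C\ell^{1/10-1/8}\to0$. Hence the minimax risk at squared separation $ckr$ tends to one, uniformly over $2\le k\le k_0$. ∎
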